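# On-Average KL-Privacy is the strongest privacy that Generalization can certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lei and Fienberg showed that the On-Average KL-Privacy loss of a Gibbs mechanism is its generalization error times its inverse temperature. We show that this guarantee cannot be improved by changing the mechanism, the privacy measure, or both. Suppose an algorithm selects among $m$ hypotheses as accurately as the Gibbs mechanism, and its generalization error always bounds its average privacy loss in some measure that is closed under post-processing. We prove that, as $m\to\infty$, the bound must already follow from the KL guarantee, with no loss in the constant. For bounded losses we find the exact optimal constant for every $f$-divergence. Replacing KL by the Rényi divergence of any order $\alpha>1$ raises the optimal excess loss from order $\log m$ to order $m^{1-1/\alpha}$, and we determine its leading constant. We also describe when the privacy loss can equal the generalization error exactly.

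**Keywords:** differential privacy, generalization, lower bounds, exponential mechanism, Rényi divergence

## 1 Introduction

The privacy loss of an algorithm is hard to measure, while its generalization error can be estimated from held-out data. A theorem that bounds the first by the second therefore turns a routine validation step into a privacy certificate. No such theorem holds for all algorithms, since an algorithm can generalize and still reveal its training set [15].

Wang, Lei and Fienberg [14] found a class for which it does hold. If $h$ is drawn with probability proportional to $\exp(-\beta\sum_i\ell(z_i,h))$, then the average KL-divergence between the outputs on adjacent data sets is exactly $\beta$ times the generalization error. The loss need not be bounded. However, KL is a weak measure of privacy, and Gibbs sampling is only one algorithm. This leads us to ask:

- Can the generalization error of some other algorithm, of the same accuracy, certify more privacy?

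We show that it cannot. Our main lower bound covers every measure of privacy loss that is closed under post-processing and vanishes only on identical distributions. It needs no convexity or continuity of the measure, and no symmetry or smoothness of the algorithm. We then compute how much accuracy the stronger certificates cost.

**Related work:** Aminian et al. [2] express the generalization error of the Gibbs algorithm through symmetrized KL information. Daunas et al. [6] give exact formulas for $f$-divergence regularized algorithms. Many divergences are known to bound the generalization error from above [9], which is the direction opposite to ours.

The closest lower bound we know is that of Epasto et al. [8]. They show that a soft-max function with mean excess loss $b$ has Lipschitz constant at least $(\log m-2)/(4b)$ from $\ell_\infty$ to any Rényi divergence of order at least one. For the certificates studied here this gives only a logarithmic bound on the excess loss. Theorem 3 replaces it by a sharp polynomial one. Jiao et al. [10] show that, on three or more points, KL is the only Bregman divergence invariant under sufficient statistics. Theorem 4 is a relative of that result. Theorem 1 assumes only an inequality, and no Bregman structure.

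Our hard instance builds on the embezzling states of van Dam and Hayden [13], who observed that a Zipf distribution is close to a rearrangement of its product with any fixed distribution. The idea that errors of order $1/\log m$ single out KL appears in quantum thermodynamics [4]. Here we need an exact constant, and a way to impose such a distribution on an unknown algorithm.

## 2 Symbols and Notation

The hypothesis class is $[m]=\{1,\dots,m\}$. We identify a data point with its vector of losses $z\in\mathbb R^m$. A data set $Z=(z_1,\dots,z_n)$ has total loss $L(Z)=\sum_i z_i$, and the *excess loss* of $h$ is $L_h-\min_{h'}L_{h'}$. We write $\operatorname{osc}(x)=\max_h x_h-\min_h x_h$, and $e_h$ for a standard basis vector.

An algorithm $\mathcal A$ is any map from data sets to probability vectors on $[m]$. It is *risk-based* if it depends on $Z$ only through $L(Z)$. Regularized ERM, report-noisy-max and the exponential mechanism are risk-based. So is every algorithm when $n=1$, which is the structured-loss setting of [14].

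A *product law* $\mathcal D$ makes $z_1,\dots,z_n$ independent. All laws have finite support, which only strengthens the lower bounds. We let $Z'$ be an independent copy of $Z$, and $Z^{(i)}$ be $Z$ with $z_i$ replaced by $z_i'$. The generalization error is
$$\mathrm{Gen}(\mathcal A,\mathcal D)=\frac1n\,\mathbb E\langle \mathcal A(Z),L(Z')-L(Z)\rangle .$$

## 3 Main Results

We first say what counts as a privacy measure, as a certificate, and as accuracy.

**Definition 1 (On-Average $\Delta$-Privacy).** A *privacy measure* assigns a value $\Delta(P\|Q)\in[0,\infty]$ to each pair of distributions on a common finite set. We require $\Delta(P\|P)=0$, and $\Delta(KP\|KQ)\le\Delta(P\|Q)$ for every Markov kernel $K$. The measure is *faithful* if it is positive whenever $P\ne Q$. Put
$$\mathrm{Priv}_\Delta(\mathcal A,\mathcal D)=\frac1n\sum_{i=1}^n\mathbb E\,\Delta\big(\mathcal A(Z)\,\|\,\mathcal A(Z^{(i)})\big).$$

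Write $\Delta^{\rm s}(P,Q)=\Delta(P\|Q)+\Delta(Q\|P)$. For KL this is $J(P,Q)=\sum_j(P_j-Q_j)\log(P_j/Q_j)$. Exchanging $z_i$ and $z_i'$ gives
$$\mathrm{Priv}_\Delta=\frac1{2n}\sum_i\mathbb E\,\Delta^{\rm s}\big(\mathcal A(Z),\mathcal A(Z^{(i)})\big),\qquad 
\mathrm{Gen}=\frac1{2n}\sum_i\mathbb E\big\langle\mathcal A(Z)-\mathcal A(Z^{(i)}),z_i'-z_i\big\rangle. \tag{1}$$
In particular, $\mathrm{Priv}_\Delta$ depends on $\Delta$ only through $\Delta^{\rm s}$.

**Definition 2 (Certificate).** Let $\gamma>0$. An algorithm has a *$(\Delta,\gamma)$-certificate* if $\mathrm{Priv}_\Delta\le\gamma\,|\mathrm{Gen}|$ for every product law. For a risk-based algorithm we require this only for iid laws.

**Definition 3 (Accuracy).** An algorithm is *$(R,b)$-accurate* if $\mathbb E(\text{excess loss}-R)_+\le b$ on every data set. Thus $(0,b)$-accuracy means that the mean excess loss is at most $b$.

The Gibbs mechanism $\mathcal G_\beta$ [12] outputs $h$ with probability proportional to $e^{-\beta L_h}$. Its excess loss exceeds $u$ with probability at most $me^{-\beta u}$, so it is $(\beta^{-1}\log m,\beta^{-1})$-accurate. It is also $(0,\beta^{-1}\log m)$-accurate. Its outputs $p,q$ at total losses $x,y$ satisfy $J(p,q)=\beta\langle p-q,y-x\rangle$. With (1), this is the theorem of [14]:
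$$\mathrm{Priv}_{\rm KL}(\mathcal G_\beta,\mathcal D)=\beta\,\mathrm{Gen}(\mathcal G_\beta,\mathcal D). \tag{2}$$

### 3.1 The optimality of On-Average KL-Privacy

**Theorem 1 (Every certificate follows from the KL certificate).** Fix a faithful privacy measure $\Delta$ and $\beta,\gamma>0$. The following are equivalent.

1. For infinitely many $m$, some $(R_m,b_m)$-accurate algorithm on $m$ hypotheses has a $(\Delta,\gamma)$-certificate, where $R_m\le(1+o(1))\beta^{-1}\log m$ and $b_m=o(\log m)$. The sample sizes are arbitrary.
2. $\Delta^{\rm s}(P,Q)\le(\gamma/\beta)\,J(P,Q)$ for all $P,Q$.

If the algorithms in 1 are only required to have mean excess loss at most $(1+o(1))\beta^{-1}\log m$, then still
$$\Delta^{\rm s}(P,Q)\le\frac{4\gamma}{\beta}\cdot\frac{J(P,Q)}{1-\mathrm{TV}(P,Q)} .$$

Statement 2 gives $\mathrm{Priv}_\Delta\le(\gamma/\beta)\mathrm{Priv}_{\rm KL}$ for every algorithm and law. So any certificate held by a competitor is also held by $\mathcal G_\beta$, as a consequence of (2).

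All proofs are in the Appendix. For this one, we find losses on which the algorithm outputs a Zipf distribution, and we encode $(P,Q)$ in that distribution and a rearrangement of it. The rearrangement carries a flux of only about $J(P,Q)/\log m$ across each rank. Accuracy forces the losses to rise by at most about $\beta^{-1}\log m$ over these ranks. The product of the two bounds the generalization error.

**Remark 1 (Scope).** Like (2), Theorem 1 concerns unrestricted losses. For algorithms that are not risk-based, it also uses independent data that are not identically distributed. The next theorem removes both features for $f$-divergences.

### 3.2 Bounded losses and arbitrary algorithms on iid data

Let $f\ge0$ be finite and convex on $(0,\infty)$ with $f(1)=0$. Let $D_f(P\|Q)=\sum_jQ_jf(P_j/Q_j)$, with the usual conventions at zero. It need not be faithful. In the spirit of [7], we say that an iid law has *range* at most $B\in(0,\infty]$ if $\operatorname{osc}(z-z')\le B$ for all $z,z'$ in its support. Define
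$$\psi(r)=\frac{f(r)+rf(1/r)}{r-1}\quad(r>1),\qquad \Gamma_f(\beta,B)=\sup_{0<a\le B,\ a<\infty}\frac{\psi(e^{\beta a})}{a}.$$

**Theorem 2 (The exact constant for every $f$-divergence).**

1. If $\Gamma_f(\beta,B)<\infty$, then $\mathcal G_\beta$ satisfies $\mathrm{Priv}_{D_f}\le\Gamma_f(\beta,B)\,\mathrm{Gen}$ for all iid laws of range at most $B$.
2. Let $\mathcal A_m$ be arbitrary algorithms on $m\to\infty$ hypotheses, with $n/\log m\to\infty$. Suppose that on every data set their excess loss is below $R_m=(1+o(1))\beta^{-1}\log m$ with probability at least $1/2$. If they satisfy $\mathrm{Priv}_{D_f}\le\gamma|\mathrm{Gen}|$ for all iid laws of range at most $B$, then $\gamma\ge\Gamma_f(\beta,B)$.

### 3.3 The price of Rényi privacy

Fix $\alpha>1$ and let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_jP_j^\alpha Q_j^{1-\alpha}$. A certificate for $D_\alpha$ is possible, but it needs an exponentially larger excess loss than a certificate for KL.

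**Theorem 3 (Rényi certificates).** The infimum of $b$ over all $(0,b)$-accurate algorithms with a $(D_\alpha,\gamma)$-certificate is
$$\big(c_\alpha+o(1)\big)\frac{m^{1-1/\alpha}}{\gamma},\qquad c_\alpha=\max_{v>0}\frac{\log(1+v^\alpha)}{(\alpha-1)v},$$
as $m\to\infty$, uniformly in $n$ and $\gamma$.

For example, at $\alpha=2$ the optimum is about $0.80\sqrt m/\gamma$. The matching mechanism regularizes with a combination of Shannon entropy and Tsallis entropy of order $1/\alpha$. Tsallis regularization itself is familiar from bandit algorithms [1].

### 3.4 When the equivalence is exact

If equality is demanded, as in (2), then KL is forced for a fixed $m$ and at any finite accuracy. The Gibbs form is not forced.

**Theorem 4 (Exact equivalence).** Let $m\ge5$ and let $\Delta$ be faithful. Let $\mathcal A$ be risk-based and $(R,b)$-accurate for some finite $R,b$. Then $\mathrm{Priv}_\Delta=|\mathrm{Gen}|$ for all iid laws if and only if there are $\beta>0$ and a skew-symmetric matrix $S$ such that:

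- $\Delta^{\rm s}=J/\beta$ on strictly positive probability vectors on $[m]$; and
- $\mathcal A(Z)$ is the unique probability vector $p$ with
$$p_h\propto\exp\big(-\beta L_h(Z)+(Sp)_h\big). \tag{3}$$

**Remark 2 (Beyond MaxEnt).** Equation (3) defines a logit quantal response equilibrium [11] of a symmetric zero-sum game. A Gibbs posterior with prior $\pi$ is the case $S_{hh'}=\log(\pi_h/\pi_{h'})$. Cyclic games, such as rock-paper-scissors, give other mechanisms that satisfy (2).

## 4 Connections to Other Privacy Definitions

Privacy based on $f$-divergences was proposed in [3]. Table 1 evaluates Theorem 2 for the usual choices.

| Measure | $f(r)$ | $\psi(e^u)$ | Optimal constant $\Gamma_f(\beta,B)$ |
|---|---|---|---|
| KL | $r\log r-r+1$ | $u$ | $\beta$ |
| Squared Hellinger | $(\sqrt r-1)^2$ | $2\tanh(u/4)$ | $\beta/2$ |
| $\chi^2$ | $(r-1)^2$ | $2\sinh u$ | $2\sinh(\beta B)/B$ |
| Total variation | $\lvert r-1\rvert/2$ | $1$ | $\infty$ |

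*Table 1. The best certificates at excess loss $\beta^{-1}\log m$.*

The KL constant does not depend on the range of the loss. In contrast, a $\chi^2$ certificate with constant $\gamma$ needs excess loss $(1+o(1))B\log m/\operatorname{arsinh}(\gamma B/2)$. This is nearly linear in the worst-case range, as it is under differential privacy.

Concentrated differential privacy [5] corresponds to $\Delta=\sup_{\alpha>1}D_\alpha/\alpha$. A certificate for it is a $(D_\alpha,\alpha\gamma)$-certificate for every $\alpha$. By Theorem 3, it needs mean excess loss at least $m^{1-o(1)}/\gamma$.

## 5 Conclusion

At the accuracy of the Gibbs mechanism, the identity of Wang, Lei and Fienberg already contains every certificate in the sense of Definition 2. Stronger certificates cost accuracy, and we found the exact first-order cost for $f$-divergences and for Rényi divergences.

Our lower bounds concern algorithms that must handle all loss vectors, or all those of a given range, so structured loss classes may allow more. We leave open whether Theorems 1 and 3 extend to algorithms that are not risk-based when the certificate is required only for iid data.

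## Appendix A. Proofs of technical results

In Lemmas 1 and 2, $m\ge3$, $\Delta$ is faithful, and $\mathcal A$ is an $(R,b)$-accurate algorithm with a $(\Delta,\gamma)$-certificate. Put
$$p(x)=\mathcal A(x,0,\dots,0),\qquad G(x,y)=\langle p(x)-p(y),y-x\rangle .$$
Let $\mathcal P_+$ be the set of strictly positive probability vectors on $[m]$.

**Lemma 1 (Reduction to two loss vectors).**

(i) $\Delta^{\rm s}(p(x),p(y))\le\gamma|G(x,y)|$. In particular, $G(x,y)=0$ implies $p(x)=p(y)$.

(ii) $p$ is continuous, and its range contains $\mathcal P_+$.

(iii) $G(x,y)\ge0$ whenever $p(x)\in\mathcal P_+$.

*Proof.* (i) Suppose the certificate holds for all product laws. Take $z_1$ uniform on $\{x,y\}$ and all other points equal to $0$. By (1), $\mathrm{Priv}_\Delta=\Delta^{\rm s}(p(x),p(y))/(4n)$ and $\mathrm{Gen}=G(x,y)/(4n)$.

Suppose instead that $\mathcal A$ is risk-based. Take iid points equal to $x/n$ with probability $1-t$ and to $x/n+y-x$ with probability $t$. With $p_k=p(x+k(y-x))$ and $k\sim\mathrm{Bin}(n-1,t)$,
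$$\mathrm{Priv}_\Delta=t(1-t)\,\mathbb E\,\Delta^{\rm s}(p_k,p_{k+1}),\qquad \mathrm{Gen}=t(1-t)\,\mathbb E\langle p_k-p_{k+1},y-x\rangle .$$
Divide by $t$ and let $t\to0$.

(ii) Suppose $P(E)-Q(E)=d\ge2c>0$ for some event $E$. The kernel that outputs $1$ with probability $\frac12+\frac cd(\mathbf 1_E-Q(E))$ maps $(P,Q)$ to $(\mathrm{Ber}(\frac12+c),\mathrm{Ber}(\frac12))$. So $\Delta^{\rm s}(P,Q)$ is at least a positive number depending only on $c$. Since $|G(x,y)|\le\operatorname{osc}(y-x)$, part (i) gives continuity.

For $\omega\in\mathcal P_+$, accuracy gives
$$\langle\omega-p(x),x\rangle\ge(\min_h\omega_h)\operatorname{osc}(x)-R-b. \tag{4}$$
Thus $x\mapsto\omega-p(x)$ is a continuous vector field on the hyperplane $\sum_hx_h=0$ that points outward on a large sphere. By Brouwer's theorem it has a zero.

(iii) Suppose $G(x,y)<0$. Since $m\ge3$, there is a nonconstant vector $v$ orthogonal to $p(x)-p(y)$. By (4) with $\omega=p(x)$, we have $G(x,y+tv)\to\infty$ as $t\to\infty$. So $G(x,y+tv)=0$ for some $t$, and (i) gives $p(y+tv)=p(x)$. Then
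$$G(y,y+tv)=t\langle p(y)-p(x),v\rangle=0.$$
Hence $p(y)=p(y+tv)=p(x)$, which contradicts $G(x,y)<0$. ∎

For a permutation $\sigma$, write $(\omega\circ\sigma)_i=\omega_{\sigma(i)}$.

**Lemma 2 (A symmetrized inverse).** There is a map $\bar x:\mathcal P_+\to[0,\infty)^m$ with $\bar x(\omega\circ\sigma)=\bar x(\omega)\circ\sigma$ and
$$\sum_i\omega_i(\bar x_i(\omega)-R)_+\le b,\qquad \Delta^{\rm s}(\omega,\nu)\le\gamma\langle\omega-\nu,\bar x(\nu)-\bar x(\omega)\rangle. \tag{5}$$
Moreover, $\omega_i>\omega_j$ implies $\bar x_i(\omega)\le\bar x_j(\omega)$.

*Proof.* Choose $x(\omega)$ with $p(x(\omega))=\omega$. By Lemma 1(i), adding a constant vector does not change $p$, so we may take $\min_hx_h(\omega)=0$. Define
$$\bar x(\omega)=\mathbb E_\tau\big[x(\omega\circ\tau)\circ\tau^{-1}\big],$$
where $\tau$ is a uniformly random permutation. Equivariance follows by replacing $\tau$ with $\sigma\circ\tau$.

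The first inequality in (5) follows from accuracy and Jensen's inequality. For the second, note that $\Delta^{\rm s}(\omega,\nu)=\Delta^{\rm s}(\omega\circ\tau,\nu\circ\tau)$. Apply Lemma 1(i) and (iii) to $x(\omega\circ\tau)$ and $x(\nu\circ\tau)$, and average over $\tau$.

Finally, let $\nu$ be $\omega$ with entries $i$ and $j$ exchanged. Then (5) gives $(\omega_i-\omega_j)(\bar x_j-\bar x_i)\ge0$. ∎

**Lemma 3 (Encoding a pair in a Zipf distribution).** Let $P\ne Q$ be strictly positive distributions on $[k]$, and let $\delta>0$. For all large $M$ there are a strictly decreasing probability vector $\omega$ on $[M]$, a permutation $\sigma$ of $[M]$, and a colouring $\kappa:[M]\to[k]$ with the following properties.

(i) As $M\to\infty$, $\ \sum_{\kappa(i)=j}\omega_i\to P_j$ and $\sum_{\kappa(i)=j}\omega_{\sigma(i)}\to Q_j$.

(ii) Say that $i$ *crosses* $N$ if $\min(i,\sigma(i))\le N<\max(i,\sigma(i))$. For every $1\le N<M$,
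$$F_N:=\sum_{i\text{ crosses }N}|\omega_i-\omega_{\sigma(i)}|\le\frac{J(P,Q)+\delta}{\log M}.$$

(iii) $\omega_M\ge c/(M\log M)$, where $c>0$ does not depend on $M$.

*Proof.* Write $J=J(P,Q)$ and $\Lambda=\max_j\max(1/P_j,1/Q_j)$.

*The permutation.* List the pairs $(j,a)\in[k]\times\{1,2,\dots\}$ in increasing order of $a/P_j$, breaking ties by $j$. Let $\pi_P(j,a)$ be the position of $(j,a)$. Counting the pairs that precede it gives
$$\max(a,\ a/P_j-k)\le\pi_P(j,a)\le a/P_j. \tag{6}$$
Define $\pi_Q$ in the same way. For $i=\pi_P(j,a)\le M$, set $\kappa(i)=j$. Set $\sigma(i)=\pi_Q(j,a)$ if this is at most $M$. The unmatched indices and the unused values all lie in $(M/\Lambda,M]$, and we match them arbitrarily. Then $1/\Lambda\le\sigma(i)/i\le\Lambda$ for all $i$.

*The weights.* Fix $\theta\in(0,1/2)$ with $\Lambda^2\theta<J$ and $J/(1-2\theta)<J+\delta$. Let $w:[0,1]\to[\theta,1]$ equal $\theta$ at $0$ and $1$, equal $1$ on $[\theta,1-\theta]$, and be linear on the two remaining intervals. Put
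$$w_i=w\Big(\frac{\log i}{\log M}\Big),\qquad W=\sum_{i\le M}\frac{w_i}{i},\qquad \omega_i=\frac{w_i}{iW}.$$
We have $(1-2\theta-o(1))\log M\le W\le1+\log M$, which gives (iii). Since $\log w$ is Lipschitz,
$$|\log(w_i/w_{i'})|=O\big(|\log(i/i')|/\log M\big). \tag{7}$$
In particular, $\omega$ is strictly decreasing for large $M$.

*Property (i).* Call $i$ *regular* if $\log M<i\le M/\Lambda$. For regular $i=\pi_P(j,a)$, (6) and (7) give, uniformly in $i$,
$$\omega_i=(P_j+o(1))\,\omega_a,\qquad\omega_{\sigma(i)}=(Q_j+o(1))\,\omega_a. \tag{8}$$
Every $a\in(\log M,M/\Lambda^2]$ yields a regular index of each colour, and these values of $a$ have $\omega$-mass $1-o(1)$. So the two sums in (i) are at least $P_j-o(1)$ and $Q_j-o(1)$. Each adds up to one over $j$, which proves (i).

*Property (ii).* If $i$ crosses $N$, then both $i$ and $\sigma(i)$ lie in $(N/\Lambda,\Lambda N]$. There are at most $\Lambda N$ such $i$. By (7), each contributes at most $(1+o(1))\Lambda w_N/(NW)$. Hence
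$$F_N\le(1+o(1))\Lambda^2w_N/W.$$
If $N\le\Lambda\log M$ or $N\ge M/\Lambda^2$, then $w_N=\theta+o(1)$, and so $F_N\le J/W$ for large $M$.

For all other $N$, every crossing index is regular. If $\pi_P(j,a)$ crosses $N$, then by (6) the number $a$ is within $k$ of the interval with endpoints $P_jN$ and $Q_jN$. Such $a$ have $\omega$-mass at most $(|\log(P_j/Q_j)|+o(1))/W$. By (8),
$$F_N\le\frac1W\Big(\sum_j|P_j-Q_j|\,\big|\log(P_j/Q_j)\big|+o(1)\Big)=\frac{J+o(1)}W .$$
All these estimates are uniform in $N$, and the lower bound on $W$ gives (ii). ∎

For $\eta\in(0,1)$, let $P^\eta$ be the distribution that equals an erasure symbol with probability $\eta$ and is drawn from $P$ otherwise.

**Lemma 4 (The main estimate).** Let $\Delta$ be faithful. Suppose that, for $m$ in an infinite set, there are $(R_m,b_m)$-accurate algorithms with a $(\Delta,\gamma)$-certificate. Then for strictly positive $P\ne Q$,
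$$\Delta^{\rm s}(P^\eta,Q^\eta)\le\gamma(1-\eta)J(P,Q)\,\liminf_m\frac{R_m+b_m/\eta}{\log m}.$$

*Proof.* Since $\Delta$ may be discontinuous, we first make room for approximation. For small $\xi>0$, the distributions
$$P^+=P+\xi(P-Q),\qquad Q^+=Q+\xi(Q-P)$$
are strictly positive. Let the kernel $K_0$ keep its input with probability $1/(1+2\xi)$ and otherwise draw from $(P+Q)/2$. It has positive entries and maps $(P^+,Q^+)$ to $(P,Q)$.

Let $(P',Q')$ be a pair of distributions close to $(P^+,Q^+)$, and let $u,v$ be the basis dual to $P',Q'$ in their span. Then
$$K=K_0+(P-K_0P')u^\top+(Q-K_0Q')v^\top$$
has positive entries and unit column sums. It maps $(P',Q')$ exactly to $(P,Q)$.

Now apply Lemma 3 to $(P^+,Q^+)$ with $M=\lfloor m/\log^2m\rfloor$. Define $\mu\in\mathcal P_+$ by
$$\mu_i=(1-\eta)\omega_i\quad(i\le M),\qquad \mu_i=\frac{\eta}{m-M}\quad(i>M),$$
and let $\sigma$ fix every $i>M$. Erase the indices above $M$, and apply $\kappa$ and then $K$ to the others. By Lemma 3(i), for large $m$ this maps $(\mu,\mu\circ\sigma)$ to $(P^\eta,Q^\eta)$.

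Write $\bar x=\bar x(\mu)$. By Lemma 3(iii), $\mu_M>\mu_i$ for all $i>M$ when $m$ is large. Lemma 2 then gives
$$0\le\bar x_1\le\dots\le\bar x_M\le\bar x_i\qquad(i>M).$$
The indices above $M$ have mass $\eta$, so the first part of (5) gives $\bar x_M\le R_m+b_m/\eta$. By post-processing and the second part of (5),
$$\begin{aligned}
\Delta^{\rm s}(P^\eta,Q^\eta)&\le\gamma\sum_i(\mu_i-\mu_{\sigma(i)})(\bar x_{\sigma(i)}-\bar x_i)\\
&=\gamma(1-\eta)\sum_{N<M}(\bar x_{N+1}-\bar x_N)F_N\\
&\le\gamma(1-\eta)\Big(R_m+\frac{b_m}\eta\Big)\frac{J(P^+,Q^+)+\delta}{\log M}.
\end{aligned}$$
Since $\log M/\log m\to1$, the claim follows by letting $m\to\infty$ and then $\delta,\xi\to0$. ∎

**Proof of Theorem 1.** If statement 2 holds, then (1) and (2) show that $\mathcal G_\beta$ satisfies statement 1.

For the other claims we may assume $0<J(P,Q)<\infty$. Then $P$ and $Q$ have the same support, and we restrict to it. For $\lambda\in(0,1)$, put
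$$C=\lambda\min(P,Q),\qquad \eta=\sum_jC_j=\lambda\big(1-\mathrm{TV}(P,Q)\big),$$
$$\tilde P=\frac{P-C}{1-\eta},\qquad\tilde Q=\frac{Q-C}{1-\eta}.$$
Replacing the erasure symbol by a draw from $C/\eta$ maps $(\tilde P^\eta,\tilde Q^\eta)$ to $(P,Q)$. Let $r_j=\max(P_j/Q_j,Q_j/P_j)$. By Bernoulli's inequality,
$$(1-\eta)J(\tilde P,\tilde Q)=\sum_j|P_j-Q_j|\log\Big(1+\frac{r_j-1}{1-\lambda}\Big)\le\frac{J(P,Q)}{1-\lambda}.$$
Lemma 4 therefore gives
$$\Delta^{\rm s}(P,Q)\le\frac{\gamma J(P,Q)}{1-\lambda}\,\liminf_m\frac{R_m+b_m/\eta}{\log m}.$$
Under statement 1 the limit inferior is at most $1/\beta$, and we let $\lambda\to0$. Under the bound on mean excess loss it is at most $1/(\beta\eta)$, and we take $\lambda=1/2$. ∎

**Proof of Theorem 2.** The numerator of $\psi$ is convex and vanishes at $1$, so $\psi$ is continuous and nondecreasing. Let $g(u,v)=vf(u/v)+uf(v/u)$, extended to $[0,\infty)^2$ in the usual way. This function is jointly convex and nonnegative. It equals $(u-v)\psi(u/v)$ for $u>v$, and $D_f^{\rm s}(p,q)=\sum_hg(p_h,q_h)$.

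For part 1, the outputs of $\mathcal G_\beta$ on adjacent data sets have likelihood ratios in $[e^{-\beta B},e^{\beta B}]$. For $1<r\le e^{\beta B}$ we have $\psi(r)\le(\Gamma_f/\beta)\log r$. Hence $D_f^{\rm s}\le(\Gamma_f/\beta)J$ on these pairs, and (1) and (2) finish the proof.

For part 2, we differentiate along a family of laws, as in fingerprinting arguments. Fix a finite $a\in(0,B]$ and $r\in(1,e^{\beta a})$, and suppose that $\psi(r)>\gamma a$. Choose $h$ with $\mathcal A_m(0,\dots,0)_h\le1/m$. Let the data points be iid, equal to $-ae_h$ with probability $\theta\in(0,1)$ and to $0$ otherwise.

Let $F(\theta)$ be the probability that the output is $h$. Let $u$ and $v$ be this probability conditioned on $z_i=-ae_h$ and on $z_i=0$ respectively, averaged over $i$. Then
$$F=\theta u+(1-\theta)v,\qquad F'=n(u-v),$$
where the second identity is the Margulis–Russo formula. By (1) and the convexity of $g$,
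$$\mathrm{Gen}=\theta(1-\theta)\,a(u-v),\qquad \mathrm{Priv}_{D_f}\ge\theta(1-\theta)\,g(u,v).$$
If $u>rv$, these contradict the assumed bound. So $u\le rv$ for all $\theta$, which is equivalent to
$$F'\le\frac{n(r-1)}{1+\theta(r-1)}\,F.$$
Integrating from $F(0)\le1/m$ gives $F(\theta)\le(1+\theta(r-1))^n/m$.

Let $N=\lceil R_m/a\rceil$, so that $N<n$ for large $m$. If exactly $N$ points equal $-ae_h$, then every other hypothesis has excess loss at least $R_m$. In that case $h$ is output with probability at least $1/2$. Choose $\theta$ so that $\theta r/(1+\theta(r-1))=N/n$. Then
$$\frac1m\ge\frac12\cdot\frac{\binom nN\theta^N(1-\theta)^{n-N}}{(1+\theta(r-1))^n}=\frac{r^{-N}}2\,\mathbb P\big(\mathrm{Bin}(n,N/n)=N\big)\ge\frac{r^{-N}}{8N}.$$
The last step holds because $N$ is the mode, and Markov's inequality puts mass at least $1/2$ on $\{0,\dots,2N-1\}$.

Thus $\log r\ge N^{-1}\log(m/(8N))$, which tends to $\beta a$. This contradicts the choice of $r$. So $\psi(r)\le\gamma a$ for all $r\in(1,e^{\beta a})$, and continuity gives $\psi(e^{\beta a})\le\gamma a$. ∎

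**Proof of Theorem 3.** Put $s=1-1/\alpha$ and $g(r)=r^\alpha-1-\alpha(r-1)\ge0$. When $D_\alpha(p\|q)$ is finite,
$$(\alpha-1)D_\alpha(p\|q)=\log\Big(1+\sum_{h:\,q_h>0}q_h\,g(p_h/q_h)\Big). \tag{9}$$

*Lower bound.* We use the map $p$ of Lemma 1. Choose $h$ with $q_0:=p(0)_h\le1/m$. Let $v$ attain $c_\alpha$ and put $t=vm^{-s}$, which lies in $(1/m,1)$ for large $m$.

For $u\ge0$, accuracy gives $u\,(1-p(-ue_h)_h)\le b$. By continuity there is therefore a $u\le b/(1-t)$ with $p(-ue_h)_h=t$. Lemma 1(i) gives
$$D_\alpha\big(p(-ue_h)\,\|\,p(0)\big)\le\gamma u(t-q_0)\le\frac{\gamma bt}{1-t}.$$
In particular $q_0>0$. Also
$$q_0\,g(t/q_0)\ge t^\alpha m^{\alpha-1}-\alpha t=v^\alpha-\alpha t.$$
By (9),
$$\gamma b\ge\frac{(1-t)\log(1+v^\alpha-\alpha t)}{(\alpha-1)t}=(c_\alpha-o(1))\,m^s .$$

*Upper bound.* Fix $\delta>0$. Choose $r_0>1$ with $(1-1/r_0)(1-r_0^{-s})\ge1/(1+\delta)$. Then choose $C>0$ such that
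$$g(r)\mathbf 1\{r\le r_0\}+r\,g(1/r)\le(\alpha-1)C\,(r-1)\log r\qquad(r\ge1). \tag{10}$$
This is possible because both sides vanish quadratically at $r=1$, and $g(1/r)\le\alpha-1$. The function
$$\varphi(t)=C\log t-(1+\delta)c_\alpha t^{-s}$$
is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The mechanism outputs $p_h=\varphi^{-1}(\lambda-\gamma L_h)$, where $\lambda$ is the unique number that makes $\sum_hp_h=1$.

We claim that for numbers $p\ge q>0$ with ratio $r=p/q$,
$$\frac{\log(1+q\,g(r))+\log(1+p\,g(1/r))}{\alpha-1}\le(p-q)\big(\varphi(p)-\varphi(q)\big). \tag{11}$$
By (10) and $\log(1+x)\le x$, the term $C(p-q)\log r$ covers the second logarithm. It also covers the first when $r\le r_0$. When $r>r_0$, put $v=pq^{-s}$. Then $q\,g(r)\le v^\alpha$, so
$$\frac{\log(1+q\,g(r))}{\alpha-1}\le c_\alpha v\le(1+\delta)c_\alpha\,v\,(1-1/r)(1-r^{-s}).$$
The right side equals $(1+\delta)c_\alpha(p-q)(q^{-s}-p^{-s})$, which proves (11).

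Now let $p,q$ be the output vectors at total losses $x,y$. By (9), the subadditivity of $\log(1+\cdot)$, and (11),
$$D_\alpha^{\rm s}(p,q)\le\sum_h(p_h-q_h)\big(\varphi(p_h)-\varphi(q_h)\big)=\gamma\langle p-q,y-x\rangle .$$
By (1), the certificate holds for all product laws.

Finally, $\varphi<0$ on $(0,1]$, so $\gamma$ times the excess loss of $h$ is at most $-\varphi(p_h)$. Hence $\gamma$ times the mean excess loss is at most
$$(1+\delta)c_\alpha\sum_hp_h^{1-s}+C\sum_hp_h\log\frac1{p_h}\le(1+\delta)c_\alpha m^s+C\log m .$$
Let $m\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 4.** By Brouwer's theorem, (3) has a solution for every total loss. Let $p,q$ be solutions at total losses $x,y$. Since $S$ is skew-symmetric,
$$J(p,q)=\langle p-q,\ \beta(y-x)+S(p-q)\rangle=\beta\langle p-q,y-x\rangle .$$
This gives uniqueness and, with (1), the "if" direction.

Conversely, assume $\mathrm{Priv}_\Delta=|\mathrm{Gen}|$. All terms in the limit in Lemma 1(i) are then finite, so that limit gives an equality with $\gamma=1$. The second part of (5) becomes an equality too.

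*The measure.* Put
$$T(a,a')=\Delta^{\rm s}\big((a,a',1-a-a'),(a',a,1-a-a')\big).$$
Merging outcomes with equal likelihood ratios can be undone by a kernel, so it does not change $\Delta^{\rm s}$. Exchanging two entries of $\omega$ in (5) therefore gives
$$T(\omega_i,\omega_j)=2(\omega_i-\omega_j)\big(\bar x_j(\omega)-\bar x_i(\omega)\big). \tag{12}$$

Fix $r>1$. Since $m\ge5$, we can take $\omega=(ra,a,ra',a',\dots)$ whenever $(1+r)(a+a')<1$. Exchange the first two entries and also the next two. By merging, (5) and (12),
$$T(r(a+a'),a+a')=T(ra,a)+T(ra',a').$$
A nonnegative additive function is linear, so $T(ra,a)$ is proportional to $a$.

By (12), $\bar x_j-\bar x_i=\chi(\omega_i/\omega_j)$ whenever $\omega_i>\omega_j$, for a fixed function $\chi$. It is positive by faithfulness. Comparing three entries gives $\chi(rr')=\chi(r)+\chi(r')$, so $\chi=\beta^{-1}\log$ for some $\beta>0$. Equal entries of $\omega$ have equal $\bar x$ by equivariance. Thus $\bar x(\omega)=-\beta^{-1}\log\omega$ up to a constant vector, and (5) gives $\Delta^{\rm s}=J/\beta$ on $\mathcal P_+$.

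*The mechanism.* Let $x(\omega)$ be as in the proof of Lemma 2. Let $u(\omega)$ be $\beta x(\omega)+\log\omega$, shifted by a constant vector so that $\langle\omega,u(\omega)\rangle=0$. Then
$$\langle\omega-\nu,u(\omega)-u(\nu)\rangle=J(\omega,\nu)-\beta G(x(\omega),x(\nu))=0,$$
so $\langle\nu,u(\omega)\rangle=-\langle\omega,u(\nu)\rangle$. Let $\nu$ run over a basis of $\mathbb R^m$ contained in $\mathcal P_+$. This shows that $u(\omega)=S\omega$ for a matrix $S$, and the same identity makes $S$ skew-symmetric.

For any total loss $x$, the solution $\omega$ of (3) now satisfies $x=x(\omega)$ up to a constant vector. Hence $p(x)=\omega$. ∎
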